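\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Global convergence of SCF from higher gaps]{A sharp higher-gap criterion for global convergence of the self-consistent field iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
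We study the plain self-consistent field (SCF) iteration for $A(P)=A_0+\LL(P)$, assuming that there is a solution with a positive gap $\delta$. The density matrix analysis of Upadhyaya, Jarlebring and Rubensson describes the iteration near that solution. We give estimates that hold for every density matrix. Suppose that $\LL$ is self-adjoint and lies between $\alpha\GG$ and $\beta\GG$, where $\GG$ is an explicit operator built from all the eigenvalues at the solution. Then each step multiplies an explicit error measure by at most $\gamma=\max\{\beta,\beta-\alpha,-2\alpha\}$. No gap is assumed along the iterates. Thus $\gamma<1$ gives linear convergence from every starting point, while for every $\alpha\le\beta$ with $\gamma>1$ there is a counterexample. In particular, for positive semidefinite $\LL$ the local criterion $\|\LL\|<\delta$ is a global one. For general linear $\LL$ we also give an explicit remainder in the Jacobian expansion, and the best possible bound on the local convergence factor in terms of the higher gaps, the norm of $\LL$ and its norms on outer products of eigenvectors. For a family of half-filled lattice models the global and local convergence factors coincide.
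\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be the real vector space of Hermitian $n\times n$ matrices over $\mathbb R$ or $\mathbb C$, with inner product $\ip{Y}{Z}=\Tr(YZ)$. Fix $1\le p<n$ and let $\PP\subset M$ be the set of orthogonal projectors of rank $p$, called density matrices. Given $A:\PP\to M$, we look for an $n\times p$ matrix $V$ with
\begin{equation}\label{eq:prob}
A(VV^H)V=V\Lambda_1,\qquad V^HV=I,
\end{equation}
where the diagonal matrix $\Lambda_1$ holds the $p$ smallest eigenvalues of $A(VV^H)$. The discretized Hartree--Fock and Kohn--Sham equations have this form. Let $\Psi(P)$ be the set of projectors onto spans of orthonormal eigenvectors for the $p$ smallest eigenvalues of $A(P)$. It has one element unless eigenvalues $p$ and $p+1$ coincide. An SCF sequence is any sequence with
\[
P_0\in\PP,\qquad P_{k+1}\in\Psi(P_k),
\]
and $P_*=VV^H$ is a solution when $P_*\in\Psi(P_*)$. Unless we say otherwise,
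\begin{equation}\label{eq:affine}
A(P)=A_0+\LL(P)
\end{equation}
with $A_0\in M$ and a linear map $\LL:M\to M$. We write $\|\LL\|$ for the operator norm induced by the Frobenius norm. Positive semidefinite operators are understood to be self-adjoint.

The local behaviour of SCF is well understood. Upadhyaya, Jarlebring and Rubensson \cite[Theorem~1]{UJR} proved that near a solution with gap $\delta>0$,
\begin{equation}\label{eq:local}
P_{k+1}-P_*=J(P_k-P_*)+O(\|P_k-P_*\|_F^2)
\end{equation}
for an explicit Jacobian $J$. They bounded the convergence factor $c=\rho(J)$ by a norm of $\LL$ divided by $\delta$, and more finely in terms of higher gaps \cite[Theorem~3.1]{UJR}. An earlier local criterion is due to Stanton \cite{Stanton}. Bai, Li and Lu \cite{BLL} identified the exact local rate for general differentiable $A$, and Canc\`es, Kemlin and Levitt \cite{CKL} did so for damped SCF. These results do not say how close to $P_*$ one has to start.

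Global results usually assume a gap along the whole sequence. Under this assumption the iteration for Hartree--Fock converges or approaches a cycle of length two \cite{CLB,Levitt}. To exclude cycles, Liu, Wang, Wen and Yuan \cite[Theorem~3.3]{LWWY} require the gap to exceed $12p\sqrt n$ times a norm of the interaction. Cai, Zhang, Bai and Li \cite{CZBL} require it to exceed a sum of Lipschitz constants of $A$. Only the first gap enters these conditions. A different mechanism is available for attractive nonlinearities, where the energy is monotone along the iteration; see for example \cite{BaiLu}. It does not apply to repulsive interactions such as the Hartree term.

We keep the standing assumption of \cite{UJR}, a solution with a positive gap, and prove the following.
\begin{itemize}
\item Theorem~\ref{thm:global}, the main result, gives a contraction estimate on all of $\PP$ under a two-sided bound on the nonlinearity relative to all the gaps at the solution. Its convergence threshold cannot be improved over the class of problems considered (Proposition~\ref{prop:sharp}).
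\item Theorem~\ref{thm:remainder} gives \eqref{eq:local} on all of $\PP$ with an explicit constant. For self-adjoint $\LL$ with $c<1$ it yields an explicit region of convergence.
\item Theorem~\ref{thm:gaps} replaces the higher-gap bound of \cite{UJR} by one that is optimal for its data. For positive semidefinite $\LL$ it also gives a higher-gap bound on the global factor.
\end{itemize}
Section~\ref{sec:examples} applies the results to nonlinearities that depend only on the density.

We now fix the notation. Let $P_*$ be a solution and $H=A(P_*)$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$, with orthonormal eigenvectors $x_1,\dots,x_n$. Throughout,
\[
\delta=\lambda_{p+1}-\lambda_p>0,
\]
so that $P_*=\sum_{i\le p}x_ix_i^H$. Put
\[
\mu=\tfrac12(\lambda_p+\lambda_{p+1}),\qquad b_i=|\lambda_i-\mu|,\qquad B=|H-\mu I|.
\]
A pair $(i,j)$ is \emph{mixed} if exactly one of $i,j$ is at most $p$. For $Z\in M$ let $\hat Z_{ij}=x_i^HZx_j$. We split $Z=Z_t+Z_d$, where the tangent part $Z_t$ keeps the entries $\hat Z_{ij}$ with $(i,j)$ mixed and the block diagonal part $Z_d$ keeps the others. The traceless matrices in $M$ form the subspace $M_0$.

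\begin{definition}[Gap operators]
Let $\WW(Z)=BZ+ZB$ and $\GG(Z)=\WW(Z_t)+2B^{1/2}Z_dB^{1/2}$. Thus $\WW$ multiplies $\hat Z_{ij}$ by $b_i+b_j$, and $\GG$ multiplies it by
\[
w_{ij}=\begin{cases}b_i+b_j=|\lambda_i-\lambda_j|,&(i,j)\text{ mixed},\\ 2\sqrt{b_ib_j},&\text{otherwise}.\end{cases}
\]
\end{definition}

The mixed weights are the higher gaps of \cite{UJR}. For all pairs,
\begin{equation}\label{eq:weights}
\delta\le2\sqrt{b_ib_j}\le w_{ij}\le b_i+b_j .
\end{equation}
In this notation the Jacobian is $J(Z)=-\WW^{-1}\big(\LL(Z)_t\big)$.

\begin{definition}[Error measure]
For $Z,E\in M$ let
\[
\|Z\|_W^2=\ip{Z}{\WW(Z)}=2\Tr(BZ^2),\qquad
\|E\|_*=\max_{Z\in M_0,\ \|Z\|_W\le1}\ip{E}{Z}.
\]
For $P\in\PP$ and $X=P-P_*$ let
\[
d(P)=\big(\|X\|_W^2+\|X_t\|_W^2\big)^{1/2}.
\]
\end{definition}

The splitting $Z=Z_t+Z_d$ preserves $M_0$ and is orthogonal for both the Frobenius and the weighted inner product. Together with \eqref{eq:weights} this gives
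\begin{gather}
\|E\|_*^2=\|E_t\|_*^2+\|E_d\|_*^2,\quad \|E_t\|_*=\|\WW^{-1}(E_t)\|_W,\quad \|\GG(Z)\|_*\le\|Z\|_W,\label{eq:dual}\\
\sqrt\delta\,\|X\|_F\le\|X\|_W\le d(P)\le\sqrt2\,\|X\|_W .\label{eq:equiv}
\end{gather}

\section{Convergence characterization}

\subsection{Perturbation of the density matrix}

We use the standard decomposition of two subspaces into principal planes \cite[Section~I.5]{SS}. For every $Q\in\PP$ there are orthonormal vectors $u_1,\dots,u_r$ in the range of $P_*$, orthonormal vectors $v_1,\dots,v_r$ in its kernel, and angles $\phi_j\in(0,\pi]$ such that $Q$ arises from $P_*$ by rotating each $u_j$ to $\cos(\phi_j/2)u_j+\sin(\phi_j/2)v_j$. With
\[
N_j=v_jv_j^H-u_ju_j^H,\qquad T_j=u_jv_j^H+v_ju_j^H,
\]
this reads
\begin{equation}\label{eq:cs}
Y:=Q-P_*=\frac12\sum_{j=1}^r\big((1-\cos\phi_j)N_j+\sin\phi_j\,T_j\big).
\end{equation}
If the $\phi_j$ are replaced by arbitrary real numbers, $P_*+Y$ stays in $\PP$. The $N_j$ are block diagonal, the $T_j$ are tangent, and all are traceless. Moreover
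\[
g_j:=u_j^HBu_j+v_j^HBv_j=\ip{H}{N_j}\ge\delta,\qquad \ip{H}{T_j}=0 .
\]
For real $a_j,a_j'$ the square of $\sum_j(a_jN_j+a_j'T_j)$ is $\sum_j(a_j^2+a_j'^2)(u_ju_j^H+v_jv_j^H)$. Hence
\begin{equation}\label{eq:planes}
\Big\|\sum_j(a_jN_j+a_j'T_j)\Big\|_W^2=2\sum_jg_j(a_j^2+a_j'^2).
\end{equation}
Applied to \eqref{eq:cs}, these formulas give
\begin{align}
\|Y\|_W^2&=\sum_jg_j(1-\cos\phi_j)=2\ip{H}{Y},\label{eq:energy}\\
d(Q)^2&=\frac12\sum_jg_j(1-\cos\phi_j)(3+\cos\phi_j),\label{eq:dplanes}\\
\|Y\|_2&\le\frac{\|Y\|_W}{\sqrt{2\delta}},\qquad \|Y_d\|_W\le\|Y\|_2\|Y\|_W\le\frac{\|Y\|_W^2}{\sqrt{2\delta}}.\label{eq:normal}
\end{align}
For the last line we used $\|Y\|_2^2=\max_j(1-\cos\phi_j)/2$. Identity \eqref{eq:energy} is well known, for instance as the excess risk formula in \cite{RW}.

Let $\KK$ be the cone of block diagonal matrices that are negative semidefinite on the range of $P_*$ and positive semidefinite on its kernel. Adding an element of $\KK$ to $H$ can only widen the gap. The first part of the next lemma shows that such a component of a perturbation can be discarded, however large it is.

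\begin{lemma}[Density matrix perturbation]\label{lem:pert}
Let $E\in M$ be arbitrary, and let $Q\in\PP$ project onto eigenvectors for the $p$ smallest eigenvalues of $H+E$. Then
\begin{gather}
d(Q)^2\le2\|E_t\|_*^2+4\|E_d-K\|_*^2\qquad\text{for every }K\in\KK,\label{eq:key}\\
\|Q-P_*+\WW^{-1}(E_t)\|_W\le\frac{4}{\sqrt\delta}\|E\|_*^2 .\label{eq:taylor}
\end{gather}
\end{lemma}

\begin{proof}
The matrix $Q$ commutes with $H+E$ and minimizes $\ip{H+E}{\cdot}$ over $\PP$. Write $Y=Q-P_*$ as in \eqref{eq:cs}.

\emph{Proof of \eqref{eq:key}.} Define
\[
y_j=-\ip{E}{T_j}/g_j,\qquad z_j=-\ip{E}{N_j}/g_j,\qquad z_j^+=\max\{z_j,0\}.
\]
Then
\[
\ip{H+E}{Y}=\frac12\sum_jg_j\big((1-z_j)(1-\cos\phi_j)-y_j\sin\phi_j\big).
\]
By minimality, $\phi_j$ maximizes $(1-z_j)\cos\phi+y_j\sin\phi$ over all real $\phi$. Therefore
\begin{equation}\label{eq:ray}
(1-z_j,\;y_j)=r_j(\cos\phi_j,\;\sin\phi_j)\qquad\text{for some }r_j\ge0 .
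\end{equation}
We claim that, with $t=\cos\phi_j$,
\begin{equation}\label{eq:scalar}
\tfrac12(1-t)(3+t)\le y_j^2+2(z_j^+)^2 .
\end{equation}
If $t\le0$, then \eqref{eq:ray} gives $z_j\ge1$, while the left side equals $2-\frac12(1+t)^2\le2$. Let $t>0$. By \eqref{eq:ray} and $\sin\phi_j\ge0$,
\[
\sin\phi_j=y_jt+z_j\sin\phi_j\le y_jt+z_j^+\sin\phi_j .
\]
The Cauchy--Schwarz inequality gives
\[
1-t^2\le\big(y_j^2+2(z_j^+)^2\big)\big(t^2+\tfrac12(1-t^2)\big).
\]
So the right side of \eqref{eq:scalar} is at least $2(1-t^2)/(1+t^2)$. The claim follows because
\[
4(1+t)-(3+t)(1+t^2)=(1-t)(1+4t+t^2)\ge0 .
\]

Now test $E$ against $T=\sum_jy_jT_j$ and $N=\sum_jz_j^+N_j$. Since $\ip{K}{N_j}\ge0$, equation \eqref{eq:planes} yields
\begin{align*}
\sum_jg_jy_j^2&=-\ip{E_t}{T}\le\|E_t\|_*\Big(2\sum_jg_jy_j^2\Big)^{1/2},\\
\sum_jg_j(z_j^+)^2&=-\ip{E_d}{N}\le-\ip{E_d-K}{N}\le\|E_d-K\|_*\Big(2\sum_jg_j(z_j^+)^2\Big)^{1/2}.
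\end{align*}
The two sums are thus at most $2\|E_t\|_*^2$ and $2\|E_d-K\|_*^2$. Combining this with \eqref{eq:dplanes} and \eqref{eq:scalar} proves \eqref{eq:key}.

\emph{Proof of \eqref{eq:taylor}.} Minimality gives $\ip{H+E}{Y}\le0$, so by \eqref{eq:energy}
\begin{equation}\label{eq:crude}
\|Y\|_W\le2\|E\|_* .
\end{equation}
Now let $T=Y_t+\WW^{-1}(E_t)$ and $\Omega=(2P_*-I)T$. In the eigenbasis of $H$ one checks that $\Omega^H=-\Omega$, $[P_*,\Omega]=T$ and $[\Omega,H]=\WW(T)$. Since $Q$ commutes with $H+E$,
\[
0=\ip{H+E}{[Q,\Omega]}=\ip{H+E}{T+[Y,\Omega]}=\ip{E}{T}+\ip{Y}{\WW(T)}+\ip{E}{[Y,\Omega]}.
\]
The first two terms on the right add up to $\|T\|_W^2$. The nonzero eigenvalues of $T$ come in pairs of opposite sign, so $\|T\|_2\le\|T\|_F/\sqrt2\le\|T\|_W/\sqrt{2\delta}$. The matrix $2P_*-I$ is unitary and commutes with $B$, and $\|Z\|_W=\sqrt2\|B^{1/2}Z\|_F$ for $Z\in M$. With \eqref{eq:normal} we obtain
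\[
\|[Y,\Omega]\|_W\le\|Y\|_W\|T\|_2+\|T\|_W\|Y\|_2\le\sqrt{2/\delta}\,\|Y\|_W\|T\|_W .
\]
As $[Y,\Omega]\in M_0$, it follows that $\|T\|_W\le\sqrt{2/\delta}\,\|E\|_*\|Y\|_W$. By \eqref{eq:crude} and \eqref{eq:normal}, each of $\|T\|_W^2$ and $\|Y_d\|_W^2$ is at most $8\|E\|_*^4/\delta$. Their sum is $\|Y+\WW^{-1}(E_t)\|_W^2$.
\end{proof}

Estimate \eqref{eq:key} is in the spirit of the double-angle theorems of Davis and Kahan \cite{DK}. Gap-weighted expansions related to \eqref{eq:taylor} were developed by Wahl \cite{Wahl} and by Jirak and Wahl \cite{JW}.

\subsection{Main theory}

For real $\alpha\le\beta$ put
\[
\sigma=\frac{\alpha+\beta}2,\qquad\tau=\frac{\beta-\alpha}2,\qquad\gamma=\max\{\beta,\ \beta-\alpha,\ -2\alpha\}.
\]

\begin{theorem}[Density matrix global convergence]\label{thm:global}
Let $P_*$ be a solution with gap $\delta>0$, and assume one of the following.
\begin{enumerate}
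\item[(i)] $A$ has the form \eqref{eq:affine}, $\LL$ is self-adjoint, and
\begin{equation}\label{eq:pencil}
\alpha\ip{Z}{\GG(Z)}\le\ip{Z}{\LL(Z)}\le\beta\ip{Z}{\GG(Z)}\qquad\text{for all }Z\in M_0 .
\end{equation}
\item[(ii)] More generally, $A:\PP\to M$ is any map with
\begin{equation}\label{eq:sector}
\|A(P)-H-\sigma\GG(P-P_*)\|_*\le\tau\|P-P_*\|_W\qquad\text{for all }P\in\PP .
\end{equation}
\end{enumerate}
Then
\begin{equation}\label{eq:contract}
d(Q)\le\gamma\,d(P)\qquad\text{for all }P\in\PP\text{ and all }Q\in\Psi(P).
\end{equation}
In particular, suppose that $\alpha>-\frac12$, $\beta<1$ and $\beta-\alpha<1$, that is, $\gamma<1$. Then $P_*$ is the only solution, and every SCF sequence converges to it, with
\[
\|P_k-P_*\|_F\le\gamma^k\,d(P_0)/\sqrt\delta .
\]
\end{theorem}

\begin{proof}
Under (i), the symmetric bilinear form of $\LL-\sigma\GG$ on $M_0$ satisfies
\[
|\ip{Z}{(\LL-\sigma\GG)(Z)}|\le\tau\ip{Z}{\GG(Z)}\le\tau\|Z\|_W^2 .
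\]
Its norm with respect to $\|\cdot\|_W$ is therefore at most $\tau$, which gives (ii).

Assume (ii). If $[\alpha',\beta']\supset[\alpha,\beta]$ has centre $\sigma'$ and radius $\tau'$, then $\tau'\ge\tau+|\sigma-\sigma'|$. By the last inequality in \eqref{eq:dual}, condition \eqref{eq:sector} also holds for $\sigma',\tau'$. Choose $\alpha'=\min\{\alpha,0\}$ and $\beta'=\max\{\beta,-\alpha'\}$. Then $0\le\sigma'\le\tau'$ and $2\tau'=\gamma$. We may thus assume that $0\le\sigma\le\tau=\gamma/2$.

Let $X=P-P_*$ and write
\[
E=A(P)-H=\sigma\GG(X)+R,\qquad\|R\|_*\le\tau\|X\|_W .
\]
Since $0\preceq P\preceq I$, we have $X_d\in\KK$. Congruence with the block diagonal matrix $B^{1/2}$ preserves $\KK$, so
\[
K:=\sigma\GG(X_d)=2\sigma B^{1/2}X_dB^{1/2}\in\KK .
\]
This is the step that requires geometric means in the definition of $\GG$. Now $E_d-K=R_d$ and $\|E_t\|_*\le\sigma\|X_t\|_W+\|R_t\|_*$. By \eqref{eq:key} and \eqref{eq:dual},
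\begin{align*}
d(Q)^2&\le2\big(\sigma\|X_t\|_W+\|R_t\|_*\big)^2+4\|R_d\|_*^2\\
&\le4\sigma^2\|X_t\|_W^2+4\|R\|_*^2\\
&\le4\tau^2\big(\|X_t\|_W^2+\|X\|_W^2\big)=\gamma^2d(P)^2 .
\end{align*}
If $\gamma<1$, any solution $P$ satisfies $d(P)\le\gamma d(P)$ and hence equals $P_*$. The error bound follows from \eqref{eq:contract} and \eqref{eq:equiv}.
\end{proof}

The form of condition \eqref{eq:sector} is borrowed from the circle criterion of control theory \cite{Zames}. It covers maps that are not affine. For example, let $A$ be the gradient of a $C^2$ energy whose Hessian satisfies \eqref{eq:pencil} on the convex hull of $\PP$. The average of the Hessian over the segment from $P_*$ to $P$ also satisfies \eqref{eq:pencil}, and \eqref{eq:sector} follows as in the proof.

We next relate the global estimate to the local factor $c=\rho(J)$. The range of $J$ consists of tangent matrices, on which $\GG=\WW$. If $\LL$ is self-adjoint, the restriction of $J$ to the tangent matrices is self-adjoint for the weighted inner product. Under \eqref{eq:pencil} its eigenvalues lie in $[-\beta,-\alpha]$, so
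\begin{equation}\label{eq:cgamma}
c\le\gamma .
\end{equation}

\begin{theorem}[Jacobian expansion with explicit remainder]\label{thm:remainder}
Let $A$ have the form \eqref{eq:affine}, let $P_*$ be a solution with gap $\delta>0$, and let $\kappa$ be the maximum of $\|\LL(Z)\|_*/\|Z\|_W$ over nonzero $Z\in M_0$. For an SCF sequence put $e_k=\|P_k-P_*\|_W$. Then, with no restriction on $P_k$,
\begin{equation}\label{eq:remainder}
\|P_{k+1}-P_*-J(P_k-P_*)\|_W\le\frac{4\kappa^2}{\sqrt\delta}\,e_k^2 .
\end{equation}
If $\LL$ is self-adjoint and $C=(\kappa+4\kappa^2)/\sqrt\delta$, then
\begin{equation}\label{eq:recursion}
e_{k+1}\le(c+Ce_k)e_k ,
\end{equation}
so the sequence converges to $P_*$ whenever $c+Ce_0<1$. If in addition \eqref{eq:pencil} holds with $\gamma<1$, and $c>0$, then every SCF sequence satisfies
\[
e_k\le c^k\,e_0\exp\Big(\frac{\sqrt2\,Ce_0}{c(1-\gamma)}\Big).
\]
\end{theorem}

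\begin{proof}
Let $X=P_k-P_*$. Estimate \eqref{eq:remainder} is \eqref{eq:taylor} with $E=\LL(X)$. For self-adjoint $\LL$ we have $\|J(X_t)\|_W\le c\,e_k$. By \eqref{eq:dual} and \eqref{eq:normal},
\[
\|J(X_d)\|_W\le\kappa\|X_d\|_W\le\kappa e_k^2/\sqrt{2\delta}.
\]
This gives \eqref{eq:recursion}, and the convergence statement follows by induction. If $\gamma<1$, then $e_j\le\sqrt2\gamma^je_0$ by \eqref{eq:contract} and \eqref{eq:equiv}. Insert this in $e_k\le c^ke_0\prod_{j<k}(1+Ce_j/c)$ and use $1+s\le\exp(s)$.
\end{proof}

\section{Convergence factor bounds and their interpretation}

\subsection{Bounds from the first gap}

\begin{corollary}\label{cor:naive}
Let $A$ have the form \eqref{eq:affine} and let $P_*$ be a solution with gap $\delta>0$. If $\LL$ is positive semidefinite, \eqref{eq:contract} holds with $\gamma=\|\LL\|/\delta$. For arbitrary $\LL$ it holds with $\gamma=2\|\LL\|/\delta$.
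\end{corollary}

\begin{proof}
By \eqref{eq:weights}, in the first case \eqref{eq:pencil} holds with $\alpha=0$ and $\beta=\|\LL\|/\delta$. In the second case \eqref{eq:sector} holds with $\sigma=0$ and $\tau=\|\LL\|/\delta$.
\end{proof}

In the Frobenius norm, the factor $2\|\LL\|/\delta$ already follows from the known type of Davis--Kahan bound that uses only the unperturbed gap; compare \cite{YWS} and \eqref{eq:crude}. The first statement is the new one. It removes the factor $2$, which is unavoidable for general $\LL$, and so reaches the constant of the local theory.

For comparison with \cite{UJR} we take real symmetric matrices. That paper represents $\LL$ by a matrix $L'$ acting on the vector of lower triangular entries of $Z$. This vector has norm at most $\|Z\|_F$, so $\|\LL\|\le\|L'\|_2$. For positive semidefinite $\LL$, the local criterion $c_{\rm naive}=\|L'\|_2/\delta<1$ of \cite{UJR} therefore implies convergence from every starting point.

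\subsection{Higher gaps}

An orthonormal basis of $M$ is formed by the matrices $x_ix_i^H$, the matrices $(x_ix_j^H+x_jx_i^H)/\sqrt2$ for $i<j$, and in the complex case the matrices $\mathrm i(x_ix_j^H-x_jx_i^H)/\sqrt2$ for $i<j$. Each is an eigenvector of $\GG$ with eigenvalue $w_{ij}$. List them as $G_1,\dots,G_{m'}$ with weights $\omega_1\le\dots\le\omega_{m'}$. List the tangent ones separately as $F_1,\dots,F_m$, with weights $\delta=\delta_1\le\dots\le\delta_m$. These are the higher gaps, each counted twice in the complex case. Set $\delta_{m+1}=\omega_{m'+1}=\infty$.

\begin{theorem}[Higher gaps]\label{thm:gaps}
Let $A$ have the form \eqref{eq:affine}, let $P_*$ be a solution with gap $\delta>0$, and let $\|\LL\|\le L$.
\begin{enumerate}
\item[(a)] If $\|\LL(F_j)\|_F\le a_j$ for $j=1,\dots,m$, then for $0\le q\le m$,
\begin{equation}\label{eq:localgaps}
c^2\le\frac{L^2}{\delta_{q+1}^2}+\sum_{j=1}^q\Big(\frac1{\delta_j^2}-\frac1{\delta_{q+1}^2}\Big)a_j^2 .
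\end{equation}
For any prescribed $H$ with positive gap and any $L,a_1,\dots,a_m\ge0$, some problem with these data has $c^2$ equal to the minimum of the right side over $q$.
\item[(b)] If $\LL$ is positive semidefinite, then for $0\le q\le m'$ the global estimate \eqref{eq:contract} holds with
\begin{equation}\label{eq:globalgaps}
\gamma=\frac{L}{\omega_{q+1}}+\sum_{j=1}^q\Big(\frac1{\omega_j}-\frac1{\omega_{q+1}}\Big)\ip{G_j}{\LL(G_j)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We use the solution of the continuous knapsack problem \cite{Dantzig}. Let $0<t_1\le\dots\le t_r$, $t_{r+1}=\infty$ and $s,s_1,\dots,s_r\ge0$. Then
\begin{equation}\label{eq:knapsack}
\max_{0\le z_j\le s_j,\ \sum z_j\le s}\ \sum_{j=1}^r\frac{z_j}{t_j}
=\min_{0\le q\le r}\Big\{\frac{s}{t_{q+1}}+\sum_{j=1}^q\Big(\frac1{t_j}-\frac1{t_{q+1}}\Big)s_j\Big\}.
\end{equation}
Indeed, $\sum_jz_j/t_j\le\sum_jz_j/t_{q+1}+\sum_{j\le q}(1/t_j-1/t_{q+1})z_j$ for every $q$. For equality, take the largest $q$ with $s_1+\dots+s_q\le s$, put $z_j=s_j$ for $j\le q$, and assign the remainder of $s$ to $z_{q+1}$ if $q<r$.

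(a) We have $J=-\mathcal R\LL$ with the self-adjoint operator $\mathcal R=\sum_j\delta_j^{-1}F_j\ip{F_j}{\cdot}$. Hence $c=\rho(\LL\mathcal R)\le\|\mathcal R\LL^*\|$. For $\|Z\|_F=1$,
\[
\|\mathcal R\LL^*(Z)\|_F^2=\sum_j\frac{z_j}{\delta_j^2},\qquad z_j=\ip{Z}{\LL(F_j)}^2 .
\]
Here $z_j\le a_j^2$ and $\sum_jz_j\le\|\LL^*(Z)\|_F^2\le L^2$, so \eqref{eq:knapsack} gives \eqref{eq:localgaps}.

To attain the bound, let $(z_j)$ be a maximizer in \eqref{eq:knapsack} for these data and put $\xi=\sum_j\sqrt{z_j}F_j$. If $\xi=0$, take $\LL=0$. Otherwise take
\[
\LL=\frac{\mathcal R(\xi)}{\|\mathcal R(\xi)\|_F}\,\ip{\xi}{\cdot}.
\]
Let $A_0=H-\LL(P_*)$. Then $\|\LL\|=\|\xi\|_F\le L$ and $\|\LL(F_j)\|_F=\sqrt{z_j}\le a_j$. The operator $J$ has rank at most one and trace $-\|\mathcal R(\xi)\|_F$, so $c^2=\sum_jz_j/\delta_j^2$.

(b) Condition \eqref{eq:pencil} holds with $\alpha=0$ and any $\beta\ge\|\GG^{-1/2}\LL^{1/2}\|^2$. For $\|Z\|_F=1$,
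\[
\|\GG^{-1/2}\LL^{1/2}(Z)\|_F^2=\sum_j\frac{z_j}{\omega_j},\qquad z_j=\ip{Z}{\LL^{1/2}(G_j)}^2 .
\]
Here $z_j\le\ip{G_j}{\LL(G_j)}$ and $\sum_jz_j\le L$. Apply \eqref{eq:knapsack} and Theorem~\ref{thm:global}.
\end{proof}

In the real symmetric case, \cite[Theorem~3.1]{UJR} states that
\[
c\le c_{{\rm gap},q}=\frac{\|L'\|_2}{\delta_{q+1}}+\sum_{(i,j)\in\Omega_q}\frac{\|\LL(S(x_ix_j^T))\|_F}{|\lambda_i-\lambda_j|}.
\]
Here $\Omega_q$ contains both orderings of the pairs belonging to the $q$ smallest gaps, and $S$ is a linear map that fixes symmetric matrices. Take $L=\|\LL\|$ and $a_j=\|\LL(F_j)\|_F$. Since $x_ix_j^T+x_jx_i^T=S(x_ix_j^T)+S(x_jx_i^T)$, the square root of the right side of \eqref{eq:localgaps} is at most
\[
\frac{L}{\delta_{q+1}}+\sum_{j\le q}\frac{a_j}{\delta_j}\le c_{{\rm gap},q}.
\]
So \eqref{eq:localgaps} is at least as good for every $q$. It shows that the contributions of the low gaps add in squares. The bound \eqref{eq:globalgaps} has a similar shape and is global. In exchange it involves the pairs that are not mixed, and the next example shows that these cannot be left out.

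\subsection{Illustrative example}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\alpha\le\beta$ and $\gamma>1$. There is a problem satisfying hypothesis \emph{(i)} of Theorem~\ref{thm:global}, with $n=4$ and $p=2$, that has a second solution or an SCF cycle of length two. The gap is positive at that solution or along that cycle.
\end{proposition}

\begin{proof}
Let $H=\frac12\diag(-1,-1,1,1)$, $P_*=\diag(1,1,0,0)$ and $A(P)=H+\LL(P-P_*)$. Then $\delta=1$ and $\GG$ is the identity. Define $N_j,T_j$ as before, with $u_j$ the $j$th and $v_j$ the $(j+2)$th coordinate vector, $j=1,2$. Thus $H=\frac12(N_1+N_2)$.

If $\beta>1$, let $\LL(Z)=\beta Z$. Choose $\phi\in(0,\pi/2)$ with $\cos\phi=(1+\beta)/(2\beta)$, and let $P_\pm=P_*+\frac12((1-\cos\phi)N_1\pm\sin\phi\,T_1)$. Then
\[
A(P_\pm)=\tfrac\beta2(\cos\phi\,N_1\pm\sin\phi\,T_1)+\tfrac12N_2 ,
\]
so $\Psi(P_\pm)=\{P_\mp\}$.

If $\alpha<-\frac12$, let $\LL(Z)=\alpha Z$. Then $A(P_*+N_1)=(\frac12+\alpha)N_1+\frac12N_2$, so $P_*+N_1$ is a second solution.

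In the remaining case $\tau>\frac12$ and $\sigma>-\frac12$. Let $\mathcal U$ be the orthogonal reflection of $M$ that exchanges $N_1$ and $N_2$, and let $\LL(Z)=\sigma Z-\tau\,\mathcal U(Z)$. Its eigenvalues are $\alpha$ and $\beta$, and
\[
A(P_*+N_1)=(\tfrac12+\sigma)N_1+(\tfrac12-\tau)N_2 .
\]
Hence $\Psi(P_*+N_1)=\{P_*+N_2\}$. The same holds with the indices exchanged.
\end{proof}

The first two cases show that neither constant in Corollary~\ref{cor:naive} can be lowered. For $\alpha\ge0$ the factor $\gamma=\beta$ is also optimal as a rate, because $\LL=\beta\GG$ has $c=\beta$.

With the same $H$, consider finally the positive semidefinite operator
\[
\LL=\tfrac\beta4(N_1-N_2)\ip{N_1-N_2}{\cdot},\qquad\beta>1 .
\]
It vanishes on tangent matrices and $J=0$. Yet $A(P_*+N_1)=\frac{1+\beta}2N_1+\frac{1-\beta}2N_2$, so the iteration alternates between $P_*+N_1$ and $P_*+N_2$. A global criterion must therefore use more information than the Jacobian.

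\section{Examples}\label{sec:examples}

\subsection{Discrete Hartree example}

Let
\begin{equation}\label{eq:hartree}
\LL(Z)=\Diag(\Gamma\diag Z),
\end{equation}
where $\Gamma$ is a real positive semidefinite matrix, $\diag Z$ is the vector of diagonal entries of $Z$, and $\Diag$ turns a vector into a diagonal matrix. The discrete Laplacian examples of \cite{LWWY,UJR} are of this type, with $\Gamma$ a positive multiple of an inverse Laplacian.

\begin{proposition}\label{prop:hartree}
For \eqref{eq:hartree} and a solution with gap $\delta>0$, condition \eqref{eq:pencil} holds with $\alpha=0$ and $\beta=\gamma=\chi\|\Gamma\|_2$, where
\[
\chi=\frac12\max_s(B^{-1})_{ss}=\max_s\sum_{i=1}^n\frac{|(x_i)_s|^2}{2|\lambda_i-\mu|}\le\frac1\delta .
\]
\end{proposition}

\begin{proof}
The operator $\LL$ is self-adjoint. For $Z\in M$ and $D=\Diag(\diag Z)$ we have $0\le\ip{Z}{\LL(Z)}\le\|\Gamma\|_2\|D\|_F^2$. By \eqref{eq:weights}, $1/w_{ij}\le\frac14(1/b_i+1/b_j)$. Hence
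\[
\ip{D}{\GG^{-1}(D)}\le\tfrac12\Tr(B^{-1}D^2)\le\chi\|D\|_F^2 .
\]
By Cauchy--Schwarz, $\|D\|_F^4=\ip{D}{Z}^2\le\chi\|D\|_F^2\ip{Z}{\GG(Z)}$. So $\|D\|_F^2\le\chi\ip{Z}{\GG(Z)}$.
\end{proof}

For the real Laplacian example, \cite[Section~5]{LWWY} obtains local convergence if $2\sqrt n\|\Gamma\|_2<\delta$. It obtains global convergence if the gap along the sequence is bounded below by a number exceeding $12p\sqrt n\|\Gamma\|_2$, and this lower bound then passes to the limit. Proposition~\ref{prop:hartree} gives global convergence already when $\|\Gamma\|_2<\delta$ at a solution. It further replaces $1/\delta$ by an average over the whole spectrum.

\subsection{Half-filled lattice example}

In the following family nothing is lost in passing from local to global convergence. Let $A_0$ be invertible, and assume that
\begin{enumerate}
\item[(a)] $\Sigma A_0\Sigma=-A_0$ for a diagonal matrix $\Sigma$ with diagonal entries $\pm1$;
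\item[(b)] every even power of $A_0$ has constant diagonal.
\end{enumerate}
Both hold if $A_0$ is a nonzero multiple of the adjacency matrix of a vertex-transitive bipartite graph without the eigenvalue zero. By (a), $n$ is even. Let $p=n/2$, and take \eqref{eq:hartree} with $\Gamma=UI$ and $U>0$.

\begin{proposition}\label{prop:lattice}
Under these assumptions, $P_*=\frac12(I-\sign A_0)$ is a solution with positive gap, and
\[
c=\frac{U}{U_c},\qquad U_c=\frac{2n}{\Tr|A_0|^{-1}} .
\]
If $U<U_c$, every SCF sequence satisfies $d(P_k)\le c^kd(P_0)$. If $U>U_c$, there are SCF sequences that start arbitrarily close to $P_*$ and do not converge to it.
\end{proposition}

\begin{proof}
For real $h$, (a) gives $(A_0+h\Sigma)^2=A_0^2+h^2I$. By (b), the matrix $(A_0^2+h^2I)^{-1/2}$ has constant diagonal, whose value we call $2\chi(h)$. Thus $\chi(0)=1/U_c$. Let
\[
P(h)=\tfrac12\big(I-(A_0+h\Sigma)(A_0^2+h^2I)^{-1/2}\big)
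\]
be the projector onto the negative eigenspace of $A_0+h\Sigma$. The matrix $A_0(A_0^2+h^2I)^{-1/2}$ anticommutes with $\Sigma$ and so has zero diagonal. Therefore
\[
\Diag(\diag P(h))=\tfrac12I-h\chi(h)\Sigma .
\]
Since $\Sigma=-A_0^{-1}\Sigma A_0$ is traceless, $P(h)\in\PP$. Moreover
\begin{equation}\label{eq:scalarmap}
A(P(h))=A_0+\tfrac U2I-U\chi(h)h\,\Sigma,\qquad\Psi(P(h))=\{P(-U\chi(h)h)\}.
\end{equation}
So $P_*=P(0)$ is a solution with positive gap, $\mu=U/2$ and $B=|A_0|$.

Proposition~\ref{prop:hartree} gives $\gamma=U/U_c$. The Hermitian matrix $F=B^{-1}\Sigma$ anticommutes with $\sign A_0$, so it is tangent. It satisfies $\WW(F)=2\Sigma$ and $\LL(F)=2U\chi(0)\Sigma$. Hence $J(F)=-(U/U_c)F$, and \eqref{eq:cgamma} gives $c=\gamma$. Theorem~\ref{thm:global} now settles the case $U<U_c$.

Let $U>U_c$ and start from $P(h_0)$ with $h_0\ne0$. By \eqref{eq:scalarmap}, $P_k=P(h_k)$ with $h_{k+1}=-U\chi(h_k)h_k\ne0$. Since $U\chi(h)>1$ for small $|h|$, the numbers $h_k$ do not tend to zero. As $A(P_k)-H=h_{k+1}\Sigma$, the sequence $P_k$ does not tend to $P_*$.
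\end{proof}

The relation $U\chi(h)=1$ is the familiar mean-field gap equation of the half-filled Hubbard model; see \cite{BLS}. What the proposition adds is that below $U_c$ the iteration converges from every density matrix, at the local rate from the first step on.

As an instance, let $-A_0$ be the adjacency matrix of a ring with $n\equiv2\pmod4$ sites, $n\ge6$. Then
\[
\delta=4\sin\frac\pi n,\qquad\frac1{U_c}=\frac1{4n}\sum_{j=1}^n\Big|\cos\frac{2\pi j}n\Big|^{-1}.
\]
The first-gap condition $U<\delta$ allows couplings of order $1/n$. The higher gaps give the exact threshold, which is of order $1/\log n$.

\section{Conclusions and outlook}

The gaps at a solution control the SCF iteration on the whole set of density matrices, provided the nonlinearity is bounded relative to them as in \eqref{eq:pencil} or \eqref{eq:sector}. For positive semidefinite nonlinearities the first-gap criterion needs the same constant globally as locally. The reason is that the block diagonal part of the error always lies in the cone $\KK$, whose elements widen the gap.

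The condition $\gamma<1$ is sharp over the class of problems with given $\alpha$ and $\beta$, but it need not be necessary for an individual problem. Like the local theory, it is expressed through a solution that is assumed to exist. We have not decided convergence in the boundary case $\gamma=1$, and we do not claim that the weights $2\sqrt{b_ib_j}$ are the largest possible. The corresponding global threshold for damped iterations is also left open here.

\end{document}
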